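# Gaussian Fluctuations of Adaptation-Diffusion Algorithms with Discontinuous and Time-Varying Gossip Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed stochastic approximation in which a local update is followed by a row-stochastic gossip step. Morral, Bianchi and Fort proved a central limit theorem when the law of the gossip matrix is a fixed function of the estimates with Hölder continuous moments. This excludes rules that compare estimates, such as medians, trimmed means, greedy gossip and event-triggered gossip.

We prove a central limit theorem that covers their setting and these rules. If the observation noise is nondegenerate and the rule contracts large disagreements, the matrix may be any measurable function of the differences between the exchanged estimates, and this function may change at every iteration. The estimates are asymptotically Gaussian around a deterministic path, which we identify and which need not converge. For trimmed means and medians with contracting local steps, we obtain almost sure convergence to a single point and asymptotic normality without a stability assumption, even for Cauchy noise.

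## I. INTRODUCTION

In distributed stochastic approximation [2], [3], a network of $N$ agents estimates a common parameter from private observations. Agent $i$ holds an estimate $\theta_{n,i}\in\mathbb R^d$, and $\theta_n\in\mathbb R^{dN}$ stacks these vectors. The initial point $\theta_0$ is deterministic. Iteration $n$ has two stages.

`[Local step]` Given a step size $\gamma_n$ and an observation $Y_{n,i}$, agent $i$ forms
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}.\tag{1}$$

`[Gossip step]` The agents exchange these values and set
$$\theta_n=W_n\tilde\theta_n.\tag{2}$$
Here $W_n$ is a *gossip matrix*: it acts on each of the $d$ coordinates through a nonnegative row-stochastic $N\times N$ matrix, which may differ between coordinates.

Morral, Bianchi and Fort [1, Theorem 3] proved that the error is asymptotically normal at scale $\sqrt{\gamma_n}$, without assuming double stochasticity. They require the conditional law of $(Y_n,W_n)$ to be a fixed function of $\theta_{n-1}$, with moments that are Hölder of exponent larger than $1/2$. They also require one-step contraction and more than two moments of $Y_n$.

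**Rules that compare estimates.** Many protocols choose $W_n$ by ranking the received values. An agent may discard the extreme ones [9], [10], or the network may activate the edge with the largest gap [8]. The agents stay at distance of order $\gamma_n$ from each other, so such weights change by order one when the estimates move by $\gamma_n$. No modulus of continuity is available near consensus. The mean field of [1], computed from the weights used at consensus, can then predict the wrong limit (Section VII).

**Earlier work.** The doubly stochastic central limit theorem is in [4]. Weak convergence without one-step contraction is proved in [5] for matrices independent of the estimates. The convergence results [6]–[8] allow dependent weights that are doubly stochastic, at least in conditional mean. For trimming rules, [9] and [10] locate the estimates in a region, such as the convex hull of the local minimizers. They allow adversaries, which we do not.

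Mathkar and Borkar [12] derive a limiting differential equation for nonlinear gossip under regularity conditions. The nonlinear estimators of [13] are asymptotically normal under heavy tails, but their consensus term is multiplied by the step size. The effect of noise on a median computed by a central server is studied in [11]. The general theorems for controlled Markov noise [14], [15] concern a fixed family of kernels and a fixed limit point. We know of no central limit theorem for (1)–(2) with general discontinuous weights.

Our proof combines the Poisson equation method of [14], [15], used also in [1], with the time-dependent martingale approximation of [16] and the form of Harris' theorem in [17].

**Contributions.**

1. We construct a nonlinear, time-dependent substitute for the Perron vector of the mean gossip matrix. It gives the mean field followed by the algorithm (Theorem 2).
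2. We prove a central limit theorem around any stable path of this field (Theorem 3). For nondegenerate noise, the rule needs no regularity in the disagreement or in time.
3. We recover the theorem of [1] with multi-step contraction in probability in place of its two contraction assumptions, and for all step exponents $a\in(0,1]$ (Corollary 1).
4. We obtain an unconditional result for trimmed means and medians, in which the observations need not have a mean (Theorem 1).

Section II presents the last result. Section III gives the general model, Section IV treats convergence and Section V treats rates. Remarks and examples follow. Proofs are in the appendices.

*Notation.* Let $\langle\theta\rangle=N^{-1}\sum_i\theta_i$. A vector $x\in\mathbb R^d$ is identified with the consensus vector $(x,\dots,x)$. Put
$$\theta^\perp=\theta-\langle\theta\rangle,\qquad \mathcal S=\{\theta:\langle\theta\rangle=0\},\qquad D(\theta)=\max_{i,j}|\theta_i-\theta_j|_\infty .$$
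Then $D$ is a norm on $\mathcal S$, and gossip matrices do not increase it. When $\gamma_n\sim\gamma_\star n^{-a}$, we set $\zeta=0$ if $a<1$ and $\zeta=1/\gamma_\star$ if $a=1$. Constants $C<\infty$ and $\varrho\in(0,1)$ may change between lines.

A measurable function $R$ with $0\le R(y)\le|y|_\infty$ is an *influence bound* if the following holds. From any state, iteration $n$ with observation $y$ leaves each coordinate of each agent within $\gamma_nR(y)$ of the interval previously spanned by that coordinate over the network. The choice $R(y)=|y|_\infty$ is always valid.

## II. DISTRIBUTED OPTIMIZATION

### A. Framework

In this section $Y_{n,i}=-\nabla f_i(\theta_{n-1,i})+\xi_{n,i}$.

**Assumption 1.**

1. Each $f_i$ is $C^3$. There is $\kappa>0$ such that $x\mapsto x-\gamma\nabla f_i(x)$ is $(1-\kappa\gamma)$-Lipschitz for $|\cdot|_\infty$, for all small $\gamma>0$.
2. The entries of the $\xi_n$ are i.i.d., with a nondegenerate centered Gaussian law or a Student law (the Cauchy law included). For some influence bound $R$ and some $p>2$, $\mathbb E R(\xi_1)^p<\infty$.

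For $d=1$, the Lipschitz condition means $\kappa\le f_i''\le C$. For $d>1$, it holds when the Hessians are bounded and uniformly strictly diagonally dominant with positive diagonal.

**Assumption 2.** $W_n=w(\tilde\theta_n)$, where $w$ is measurable and $w(t\theta+x)=w(\theta)$ for $t>0$ and $x\in\mathbb R^d$. The map $\Phi(\theta)=w(\theta)\theta$ is 1-Lipschitz for $|\cdot|_\infty$, and $D(\Phi^k(\theta))\to0$ for every $\theta$.

The last condition says that the noiseless rule reaches consensus.

The main example is the *$b$-trimmed mean*. In each coordinate, agent $i$ sorts the values in its neighborhood $\mathcal N_i$, where $|\mathcal N_i|\ge2b+1$. It deletes the $b$ largest and the $b$ smallest and averages the rest. Order statistics are 1-Lipschitz, so only consensus has to be checked.

Consensus holds, for instance, if any two neighborhoods share $2b+1$ agents. Indeed, $b+1$ of the shared values lie in the same half of the range. Both agents retain a value in that half, so $D(\Phi(\theta))\le(1-\frac1{2N})D(\theta)$.

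For this rule, $R(y)$ can be the $(b+1)$-th largest absolute value among the agents, maximized over coordinates. With Cauchy noise, $\mathbb P(R(\xi_1)>t)=O(t^{-b-1})$, so $b\ge2$ suffices.

### B. Results

For $x\in\mathbb R^d$, let $z_0=0$ and $z_n=\Phi\big(z_{n-1}-(\nabla f_i(x))_{i\le N}+\xi_n\big)$. Define
$$h(x)=\lim_n\frac{\mathbb E\langle z_n\rangle}{n},\qquad U(x)=\lim_n\frac{\operatorname{Cov}\langle z_n\rangle}{n}.\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\gamma_n=\gamma_\star n^{-a}$ with $a\in(1/2,1]$ and $2\kappa>\zeta$. The limits (3) exist, and $h$ is $C^2$ with a unique zero $\theta_\star$. For every agent $i$:*

1. *$\theta_{n,i}\to\theta_\star$ almost surely.*
2. *$\gamma_n^{-1/2}(\theta_{n,i}-\theta_\star)$ converges in law to $\mathcal N(0,V)$. With $H=\nabla h(\theta_\star)$, the matrix $V$ is positive definite and is the unique solution of*
$$(H+\tfrac\zeta2I)V+V(H+\tfrac\zeta2I)^T=-U(\theta_\star).\tag{4}$$

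Appendix A derives this from the general results.

### C. Success and Failure of Convergence

Suppose that the $f_i$ share a minimizer and that $\Phi$ is odd, as trimmed means are. By symmetry of the noise, $h$ vanishes at that minimizer, so the algorithm finds it exactly.

Otherwise the limit can depend on the noise law. Take three agents who all adopt the median, with $f_i(x)=(x-\alpha_i)^2/2$. Then (3) gives $\theta_\star=\mathbb E\operatorname{med}_i(\alpha_i+\xi_{1,i})$, which in general does not minimize $\sum_if_i$.

## III. GENERAL SETTING

Let $\omega_n$, with values in a standard Borel space $\Omega$, describe the randomness of the network. Let $\mathcal F_n=\sigma(Y_k,\omega_k:k\le n)$.

**Assumption 3.** Given $\mathcal F_{n-1}$, the input $(Y_n,\omega_n)$ has law $\mu_{\theta_{n-1}}$, where $(\mu_\theta)$ is a probability kernel. The rule has one of three types:

- **(L)** $W_n=w_n(\omega_n)$;
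- **(M)** $W_n=w_n(\tilde\theta_n,\omega_n)$;
- **(E)** $W_n=w_n(\theta_{n-1},\omega_n)$, and the matrices have uniformly bounded inverses.

The maps $w_n$ are measurable. In types (M) and (E), $w_n(\theta+x,\omega)=w_n(\theta,\omega)$ for all $x\in\mathbb R^d$.

The model of [1] is type (L) with $\omega_n=W_n$. In every type, the weights may also depend on the estimates through the law of $\omega_n$. We write (1)–(2) as
$$\theta_n=G_n(\theta_{n-1},Y_n,\omega_n),\qquad G_n(\theta+x,y+x',\omega)=G_n(\theta,y,\omega)+x+\gamma_nx',\tag{5}$$
where the second identity holds for $x,x'\in\mathbb R^d$. For a compact set $K$, a sequence of *$K$-inputs* is one whose conditional laws given the past belong to $\{\mu_\vartheta:\vartheta\in K\}$.

**Assumption 4.** For each compact $K$ there are $k\ge1$, $\varepsilon\in(0,1)$ and $B>0$ with the following property. If (5) is started at any time $n$ from a point $\theta$ with $D(\theta)\ge B\gamma_n$ and is fed with $K$-inputs, then
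$$\mathbb P\big(D(\theta_{n+k})\le(1-\varepsilon)D(\theta)\big)\ge\varepsilon .$$

**Assumption 5.** There are $p>2$, $\lambda\in(1/2,1]$ and an influence bound $R$ such that, on each compact $K$:

1. $\sup_{\theta\in K}\int R^p\,d\mu_\theta<\infty$.
2. In type (L), the first moments of $(w_n(\omega),w_n(\omega)y)$ under $\mu_\theta$ are $\lambda$-Hölder in $\theta$, and the second moments are continuous in $\theta$, both uniformly in $n$.
3. In types (M) and (E), $\int(1+R)\,d|\mu_\theta-\mu_{\theta'}|\le C|\theta-\theta'|^\lambda$. Moreover, for every $A>0$ there are $c>0$ and a probability $\nu$ on $\Omega$ such that
$$\mu_\theta(dy,d\omega)\ge c\,\mathbf 1_{|y|\le A}\,dy\,\nu(d\omega),\qquad\theta\in K.\tag{6}$$

**Assumption 6.** $\gamma_n>0$ and $\gamma_n\sim\gamma_\star n^{-a}$, with $\gamma_\star>0$ and $a\in(0,1]$. We put $\gamma_0=\gamma_1$.

Assumption 5-3 asks for no regularity of $w_n$. It holds for Gaussian noise added to locally Lipschitz gradients, with $\omega_n$ i.i.d. and independent of the noise.

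Assumption 4 follows from the mean-square contraction and moment bounds of [1], because
$$D(\theta_{n+k})\le D(W_{n+k}\cdots W_{n+1}\theta_n)+2\sum_{j=n+1}^{n+k}\gamma_j|Y_j|_\infty .$$
It also holds when the observations are tight and $\|\theta_n^\perp\|\le\varrho\|\tilde\theta_n^\perp\|+C\gamma_n$ for some norm. This covers averaging across the edge with the largest gap in a connected graph, even if gaps below $C\gamma_n$ trigger no communication.

## IV. CONVERGENCE ANALYSIS

Assumptions 3–6 are in force in Sections IV and V. Constants may depend on a compact set containing the parameters, but not on time.

### A. Disagreement Vector

Put
$$x_n=\langle\theta_n\rangle,\qquad\phi_n=\theta_n^\perp/\gamma_n,\qquad q_n=(\theta_n-x_{n-1})/\gamma_n .$$
Then $x_n=x_{n-1}+\gamma_n\langle q_n\rangle$ and $\phi_n=q_n^\perp$. By (5) and the definition of $R$,
$$q_n=\gamma_n^{-1}G_n(\gamma_{n-1}\phi_{n-1},Y_n,\omega_n),\qquad|q_n|\le C\big(|\phi_{n-1}|+R(Y_n)\big).\tag{7}$$

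**Lemma 1.** *With $K$-inputs and $\phi_m=\phi$, one has $(\mathbb E|\phi_n|^p)^{1/p}\le C(1+\varrho^{n-m}|\phi|)$ for $n\ge m$.*

For a function $f$ on $\mathbb R^{dN}$ or on $\mathcal S$, and $j\in\{1,2\}$, let
$$\|f\|_j=\sup_q\frac{|f(q)|}{(1+|q|)^j},\qquad[f]_j=\|f-f(0)\|_j .$$
In type (L), let $\mathcal B_j$ be the polynomials of degree at most $j$. In types (M) and (E), let it be all measurable $f$ with $\|f\|_j<\infty$. Define
$$Q_n^\theta f(\phi)=\int f\big(\gamma_n^{-1}G_n(\gamma_{n-1}\phi,y,\omega)\big)\,\mu_\theta(dy,d\omega).$$
For $f$ on $\mathcal S$, let $P_n^\theta f$ be $Q_n^\theta$ applied to $q\mapsto f(q^\perp)$. Put $P_{m,n}^\theta=P_{m+1}^\theta\cdots P_n^\theta$. By (7) and Lemma 1, these operators are uniformly bounded on $\mathcal B_j$.

**Lemma 2.** *For $\theta,\theta'\in K$ and $f\in\mathcal B_j$,*
$$[P^\theta_{m,n}f]_j\le C\varrho^{n-m}[f]_j,\tag{8}$$
$$\|(Q_n^\theta-Q_n^{\theta'})f\|_j\le\eta_j(|\theta-\theta'|)\,[f]_j .\tag{9}$$
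*Here $\eta_1(t)=Ct^\lambda$, and $\eta_2$ is bounded, nondecreasing and tends to $0$ at $0$.*

Both lemmas are proved in Appendix B.

### B. Average Vector

The *run frozen at $x\in\mathbb R^d$* is (5) with i.i.d. inputs of law $\mu_x$. Write $\mathbb E^x_{n,\theta}$ for its expectation when it starts from $\theta$ at time $n$. Define
$$v_n^x(q)=\gamma_n^{-1}\lim_{m\to\infty}\big(\mathbb E^x_{n,\gamma_nq}\langle\theta_m\rangle-\mathbb E^x_{n,0}\langle\theta_m\rangle\big),\qquad h_n(x)=Q_n^xv_n^x(0).\tag{10}$$
Thus $v_n^x(q)$ measures the lasting effect of the configuration $\gamma_nq$ on the network average. We call $h_n$ the *mean field*. For linear rules, $v_n^x$ is the linear form given by an absolute probability sequence [21]. In general it is nonlinear.

**Proposition 1.** *The limit in (10) exists, $v_n^x\in\mathcal B_1$, and $v_n^x(q)=\langle q\rangle+v_n^x(q^\perp)$. On compact sets,*
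$$\|v_n^x\|_1\le C,\qquad\|v_n^x-v_n^{x'}\|_1\le C|x-x'|^\lambda,\tag{11}$$
$$Q_n^xv_n^x(\phi)=h_n(x)+\frac{\gamma_{n-1}}{\gamma_n}v^x_{n-1}(\phi),\qquad\phi\in\mathcal S.\tag{12}$$
*If $x\mapsto\mu_x$ is $C^2$ for the norm $\int(1+R)\,d|\cdot|$, then $h_n$ is $C^2$, with derivatives locally bounded uniformly in $n$.*

Given a closed cube $K_0\subset\mathbb R^d$, the *localized algorithm* uses $\mu_{\Pi\theta}$ in place of $\mu_\theta$, where $\Pi$ projects each agent onto $K_0$. For it, the preceding bounds hold globally. Its path law agrees with the original one on the event that $\theta_n\in K_0^N$ for all $n$.

**Lemma 3.** *For the localized algorithm, let $\hat x_n=x_n+\gamma_nv_n^{x_n}(\phi_n)$ and $Z_n=1+|\phi_{n-1}|+R(Y_n)$. Then $\sup_n\mathbb EZ_n^p<\infty$ and*
$$\hat x_n=\hat x_{n-1}+\gamma_n\big(h_n(x_{n-1})+M_n+r_n\big).\tag{13}$$
*Here $M_n=v_n^{x_{n-1}}(q_n)-\mathbb E[v_n^{x_{n-1}}(q_n)\mid\mathcal F_{n-1}]$ satisfies $|M_n|\le CZ_n$, and $\mathbb E|r_n|\le C\gamma_n^\lambda$. For runs started from consensus at time $m$, the constants do not depend on $m$.*

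### C. Main Convergence Result

**Theorem 2.** *Suppose $a(1+\lambda)>1$. Almost surely on $\{\sup_n|\theta_n|<\infty\}$, one has $D(\theta_n)\to0$, and the series*
$$\sum_n\big(x_n-x_{n-1}-\gamma_nh_n(x_{n-1})\big)$$
*converges.*

Appendix C proves Proposition 1, Lemma 3 and Theorem 2.

## V. CONVERGENCE RATE

### A. Main Result

The fields $h_n$ need not converge. We therefore replace the stable root of [1] by a stable path. Let $\Gamma_n=\sum_{k=1}^n\gamma_k$.

**Assumption 7.** There are bounded deterministic sequences $c_n\in\mathbb R^d$ and $H_n\in\mathbb R^{d\times d}$ such that:

1. For some $\delta_0>0$, some $\varepsilon_n\to0$ and all $|x|\le\delta_0$,
$$\Big|h_n(c_{n-1}+x)-\frac{c_n-c_{n-1}}{\gamma_n}-H_nx\Big|\le C|x|^2+\varepsilon_n\sqrt{\gamma_n}.$$
2. For some $L>\zeta/2$, the products $\Psi_{n,k}=(I+\gamma_nH_n)\cdots(I+\gamma_{k+1}H_{k+1})$ satisfy $\|\Psi_{n,k}\|\le Ce^{-L(\Gamma_n-\Gamma_k)}$.

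In the smooth case of Proposition 1, item 1 holds for every bounded solution of $c_n=c_{n-1}+\gamma_nh_n(c_{n-1})$, with $H_n=\nabla h_n(c_{n-1})$. Define
$$\Xi_n^x=Q_n^x\big(v_n^x(v_n^x)^T\big)-(Q_n^xv_n^x)(Q_n^xv_n^x)^T,\qquad U_n(x)=P^x_{0,n-1}\Xi_n^x(0),$$
$$V_n=\gamma_n^{-1}\sum_{k=1}^n\gamma_k^2\,\Psi_{n,k}\,U_k(c_{k-1})\,\Psi_{n,k}^T .$$

**Theorem 3.** *Let Assumptions 3–7 hold, and suppose that $E=\{\theta_n-c_n\to0\}$ has positive probability. The sequence $(V_n)$ is bounded. For every agent $i$ and every $u\in\mathbb R^d$,*
$$\mathbb E\Big[\exp\big(\mathrm i\,\gamma_n^{-1/2}u^T(\theta_{n,i}-c_n)\big)\,\Big|\,E\Big]-\exp\big(-\tfrac12u^TV_nu\big)\longrightarrow0 .$$
*In types (M) and (E), $V_n$ is uniformly positive definite for large $n$. Hence, conditionally on $E$,*
$$(\gamma_nV_n)^{-1/2}(\theta_{n,i}-c_n)\Longrightarrow\mathcal N(0,I_d).$$

The proof is in Appendix D.

### B. A Special Case: Stationary Rules

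A rule of type (L) is *stationary* if $w_n$ does not depend on $n$. In types (M) and (E) we ask in addition that:

- $w(t\theta,\omega)=w(\theta,\omega)$ for $t>0$, and $\gamma_{n+1}/\gamma_n=1+O(1/n)$;
- the law $\mu_x^t$ of $(tY,\omega)$ under $\mu_x$ satisfies $\int(1+R^2)\,d|\mu_x^t-\mu_x|\le C|t-1|^\lambda$ for $t$ near 1, locally uniformly in $x$.

Let $(z_n)$ be the run frozen at $x$, started at $0$, with all step sizes equal to one.

**Corollary 1.** *For a stationary rule, the limits (3) exist and the following hold.*

1. *Suppose that $h(\theta_\star)=0$, that $h$ is $C^2$ near $\theta_\star$, and that all eigenvalues of $H=\nabla h(\theta_\star)$ have real part below $-\zeta/2$. If $\{\theta_n\to\theta_\star\}$ has positive probability, then conditionally on it $\gamma_n^{-1/2}(\theta_{n,i}-\theta_\star)\Rightarrow\mathcal N(0,V)$, where $V$ solves (4).*
2. *Suppose that $a(1+\lambda)>1$ and that $(\gamma_n)$ is nonincreasing. Let $F\ge0$ be $C^1$, with compact level sets and $\nabla F^Th\le0$. Assume that $\mathcal L=\{\nabla F^Th=0\}$ is compact and that $F(\mathcal L)$ has empty interior. Then, almost surely on bounded paths, all agents converge to the same connected component of $\mathcal L$.*

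The proof is in Appendix E.

In type (L), $v_n^x$ is the linear form given by the left Perron vector of the mean matrix, and item 1 gives the conclusion of [1, Theorem 3]. The hypotheses of that theorem imply ours, with one clarification. Assumption 12 of [1] lists only the second moments of the disagreement component, while the proof there uses regularity of all second moments. We have made their continuity explicit. It is needed already for $N=1$.

### C. A Special Case: Doubly Stochastic Matrices

**Corollary 2.** *For every rule, with $(Y,\omega)\sim\mu_x$,*
$$U_n(x)\succeq\mathbb E\operatorname{Cov}\big(\langle Y\rangle\mid Y^\perp,\omega\big).$$
*If all matrices are doubly stochastic, then $h_n(x)=\mathbb E\langle Y\rangle$ and $U_n(x)=\operatorname{Cov}\langle Y\rangle$. This attains the lower bound when the noise is Gaussian, i.i.d. across agents and independent of $\omega$.*

*Proof.* By (5), $v_n^x(q_n)$ is $\langle Y_n\rangle$ plus a function of $(\phi_{n-1},Y_n^\perp,\omega_n)$. The bound follows from the law of total covariance. This is Pitman's argument for equivariant estimators [20]. For doubly stochastic matrices, (10) gives $v_n^x=\langle\cdot\rangle$. In the Gaussian case, $\langle Y\rangle$ is independent of $(Y^\perp,\omega)$. ∎

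## VI. CONCLUDING REMARKS

1. **Continuity of the weights is not needed for Gaussian fluctuations.** With nondegenerate noise, the rule affects the center and the covariance. Around a stable path, the scale remains $\sqrt{\gamma_n}$.
2. **Moments matter only after the gossip step.** Trimming can give a Gaussian limit at the usual rate when the observations have no mean.
3. **Doubly stochastic rules minimize the noise covariance for i.i.d. Gaussian noise.** Corollary 2 compares them with all admissible rules, including discontinuous ones.
4. **Scope.** As in [1], the general results are conditional on boundedness or convergence. Theorem 1 removes this conditioning under a contraction hypothesis on the gradient steps. For nonlinear rules, $h_n$ usually has no closed form.

## VII. EXAMPLES

Let $N=2$, $d=1$, $\Delta_n=\theta_{n,2}-\theta_{n,1}$ and $\gamma_n=n^{-a}/4$, with $a\in(1/2,1)$.

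**Example 1: the center can be shifted and can move forever.** Let $Y_{n,i}=-\theta_{n-1,i}+\xi_{n,i}$ with i.i.d. standard Gaussian noise. Use the type (E) rule
$$W_n=\begin{pmatrix}\frac34-\sigma&\frac14+\sigma\\ \frac14-\sigma&\frac34+\sigma\end{pmatrix},\qquad\sigma=\sigma(\Delta_{n-1}),$$
where $|\sigma|\le1/8$, $\sigma(0)=0$, and $\psi(t)=t\sigma(t)$ is Lipschitz. Then
$$\Delta_n=\tilde\Delta_n/2,\qquad x_n=\langle\tilde\theta_n\rangle+\sigma(\Delta_{n-1})\tilde\Delta_n .$$
Assumptions 3–6 hold with $\lambda=1$. The quantity $S_n=|x_n|+|\Delta_n|$ satisfies $S_n\le(1-\gamma_n)S_{n-1}+C\gamma_n|\xi_n|$, so the path is almost surely bounded. At consensus $W_n$ is doubly stochastic, and the mean field of [1] is $-x$.

After $l$ steps of a frozen run started from consensus at time $n$, the gap is a centered Gaussian. Its variance is $\gamma_n^2(s_l^2+o(1))$, with $s_l^2=\frac23(1-4^{-l})$. Let $Z$ be standard normal. The terms of the series for (10) are geometrically dominated, so
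$$h_n(x)=-x+\gamma_n^{-1}\sum_{l\ge1}\mathbb E\big[\psi(\gamma_ns_lZ)-\psi(\gamma_ns_{l-1}Z)\big]+o(1)=-x+\gamma_n^{-1}\mathbb E\psi(\gamma_ns_\infty Z)+o(1).$$
The error does not depend on $x$. Let $c_n=c_{n-1}+\gamma_nh_n(c_{n-1})$. Theorem 2 gives $\theta_n-c_n\to0$ almost surely, and Theorem 3 applies with $H_n=-1$.

- For $\sigma(t)=\operatorname{sign}(t)/8$, the limit is $1/(4\sqrt{3\pi})$, not $0$.
- For $\sigma(t)=\operatorname{sign}(t)\cos(\log|t|)/8$, put $\beta=\mathbb E|s_\infty Z|^{1+\mathrm i}/8$. This number is nonzero because the Gamma function has no zeros. The sequence $\operatorname{Re}(\beta\gamma_n^{\mathrm i})$ has increments $O(1/n)=o(\gamma_n)$, so $c_n-\operatorname{Re}(\beta\gamma_n^{\mathrm i})\to0$. The estimates are asymptotically Gaussian around $c_n$, and their limit set is the interval $[-|\beta|,|\beta|]$.

**Example 2: condition (6) cannot be omitted.** Let $f_1(x)=x^2/2$ and $f_2(x)=(x-1)^2/2$. Take centered i.i.d. noise with a smooth density supported in $[-1/8,1/8]$. If $|\tilde\Delta_n|\le2\gamma_n$, both agents adopt $\tilde\theta_{n,1}$. Otherwise agent 2 keeps its value, and agent 1 moves toward it until the gap is $2\gamma_n$.

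Assumptions 3–6 hold except for (6). We have
$$\tilde\Delta_n=(1-\gamma_n)\Delta_{n-1}+\gamma_n(1+\xi_{n,2}-\xi_{n,1}).$$
If $\Delta_0=0$, the first case always occurs and the limit is $0$. If $\Delta_0=1$, the second always occurs and the limit is $1$. The corresponding frozen runs have speeds $-x$ and $1-x$, so the limit in (10) is infinite.

## APPENDIX A: PROOF OF THEOREM 1

*The general assumptions.* The rule has type (M). The functions $D\circ\Phi^k$ are continuous and decrease to zero. By Dini's theorem on $\{\theta\in\mathcal S:D(\theta)=1\}$ and homogeneity, $D\circ\Phi^k\le D/2$ for some $k$. Nonexpansiveness gives
$$|\theta_{n+k}-\Phi^k(\theta_n)|_\infty\le\sum_{j=n+1}^{n+k}\gamma_j|Y_j|_\infty .$$
Since $K$-inputs are tight, Assumption 4 follows.

Let $\chi$ be the density of $\xi_1$. Then $\mu_\theta$ has the positive continuous density $\chi(y+(\nabla f_i(\theta_i))_i)$, so (6) holds. Consider this density, its first two derivatives in $\theta$, and the $t$-derivative of the density of $\mu_\theta^t$ near $t=1$. Locally uniformly in $\theta$, they are bounded by $C\chi(y)$ in the Student case and by $Ce^{-c|y|^2}$ in the Gaussian case. Hence Assumption 5 holds with $\lambda=1$, the rule is stationary, and the smooth case of Proposition 1 applies. By Appendix E, the limits (3) exist and $h$ is $C^2$.

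*The mean field.* Fix a small $\gamma>0$. The process $z_n+nx/\gamma$ follows the recursion of $z_n$, with $-\nabla f_i(x)$ replaced by $(x-\gamma\nabla f_i(x))/\gamma$. Run it for $x$ and $x'$ with the same noise. The two runs are at distance at most $n(1-\kappa\gamma)|x-x'|_\infty/\gamma$. Taking averages and expectations and letting $n\to\infty$ gives
$$|x+\gamma h(x)-x'-\gamma h(x')|_\infty\le(1-\kappa\gamma)|x-x'|_\infty .\tag{14}$$
Thus $h$ is Lipschitz and has a unique zero $\theta_\star$. The eigenvalues of $H$ have real part at most $-\kappa$.

*Almost sure convergence.* Start a copy $\theta'$ at a large time $m$ from $\theta_\star$. Drive it with the same noise, and localize it to $K_0=\theta_\star+[-1,1]^d$. Put
$$T_n=x_n'-\theta_\star-\sum_{k=m+1}^n\gamma_kh(\Pi x'_{k-1}),\qquad\beta_m=\sup_{n\ge m}\big(|T_n|+D(\theta'_n)\big).$$
Lemmas 1 and 3, Doob's inequality and (18) below give
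$$\mathbb E\beta_m\le C\Big(\sum_{k\ge m}\gamma_k^2\Big)^{1/2}+C\sum_{k>m}\gamma_k\big(\gamma_k+k^{-1}\big)\longrightarrow0 .$$
While $x'_{n-1}\in K_0$, (14) shows that $d_n=|x_n'-T_n-\theta_\star|_\infty$ satisfies
$$d_n\le(1-\kappa\gamma_n)d_{n-1}+C\gamma_n\beta_m,\qquad d_m=0.$$
By induction, there is $C'$ such that $\sup_n|\theta_n'-\theta_\star|_\infty\le C'\beta_m$ on the event $\{C'\beta_m\le1\}$.

On this event the localization is never active, so
$$|\theta_n-\theta'_n|_\infty\le|\theta_m-\theta_\star|_\infty\prod_{k=m+1}^n(1-\kappa\gamma_k)\longrightarrow0 .$$
Hence $\limsup_n|\theta_n-\theta_\star|_\infty\le C'\beta_m$ there. Since $\beta_m\to0$ in probability, $\theta_n\to\theta_\star$ almost surely. Corollary 1 gives the Gaussian limit, and the lower bound in Theorem 3 gives positive definiteness. ∎

## APPENDIX B: PROOF OF LEMMAS 1 AND 2

*Lemma 1.* The influence bound gives $D(\theta_j)\le D(\theta_{j-1})+2\gamma_jR(Y_j)$. If $A$ is the contraction event in Assumption 4, then
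$$D(\theta_{n+k})\le(1-\varepsilon\mathbf 1_A)D(\theta_n)+2\sum_{j=n+1}^{n+k}\gamma_jR(Y_j).$$
When $D(\theta_n)\ge B\gamma_n$, the conditional $L^p$ norm of $1-\varepsilon\mathbf 1_A$ is at most $(1-\varepsilon+\varepsilon(1-\varepsilon)^p)^{1/p}<1$. Otherwise the first term is at most $B\gamma_n$. Since $\gamma_n/\gamma_{n+k}\to1$, Minkowski's inequality gives, for all large $n$,
$$\mathbb E\big[D(\phi_{n+k})^p\mid\mathcal F_n\big]^{1/p}\le\varrho D(\phi_n)+C.\tag{15}$$
Iterate this inequality. By (7), the finitely many early steps and an incomplete block affect only the constant. ∎

*Inequality (9).* The operator $Q_n^\theta-Q_n^{\theta'}$ annihilates constants, so we may assume $f(0)=0$.

In type (L), $q_n=(\gamma_{n-1}/\gamma_n)W_n\phi_{n-1}+W_nY_n$, and the coefficients of $f$ are bounded by $C[f]_j$. Assumption 5-2 gives the claim.

In the other types, (7) bounds the left side by $C[f]_j\int(1+R)^j\,d|\mu_\theta-\mu_{\theta'}|$. For $j=1$, use Assumption 5-3. For $j=2$, Hölder's inequality and Assumption 5-1 bound the integral by $C\|\mu_\theta-\mu_{\theta'}\|_{TV}^{1-2/p}$.

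*Inequality (8), type (L).* Let $\phi_n(\phi)$ be the chain started from $\phi$ at time $m$, with the same i.i.d. inputs for all $\phi$. It is affine in $\phi$. Apply Lemma 1 at $t\phi$ and at $0$, divide by $t$, and let $t\to\infty$. This gives
$$\|\phi_n(\phi)-\phi_n(0)\|_{L^p}\le C\varrho^{n-m}|\phi| .$$
For $f\in\mathcal B_j$, we have $|f(s)-f(s')|\le C[f]_j|s-s'|(1+|s|+|s'|)^{j-1}$. The Cauchy–Schwarz inequality and Lemma 1 yield (8).

*Inequality (8), types (M) and (E).* We first show that, on each ball $\{|\phi|\le A\}$, the kernel $P_n^\theta(\phi,\cdot)$ dominates $c$ times a probability independent of $\phi$. The constant $c>0$ will be uniform in $n$ and $\theta\in K$. Put $s=(\gamma_{n-1}/\gamma_n)\phi$.

In type (M), $q_n$ is a fixed measurable function of $(s+Y_n,\omega_n)$. By (6), the law of this pair dominates $c\,\mathbf 1_{|z|\le1}dz\,\nu(d\omega)$. Its image is the required minorant.

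In type (E), $q_n=W(s+Y_n)$, where $W$ is determined by $(\phi,\omega_n)$. For $|q|\le1$, the point $W^{-1}q-s$ lies in a fixed ball, and $|\det W|\le1$. By (6) and a change of variables, the law of $q_n$ dominates $c\,\mathbf 1_{|q|\le1}dq$.

The kernels $P^\theta_{n,n+k}$ inherit this minorization. By (15), for large $n$ they also satisfy $PF\le\varrho F+C$ with $F=D^j$.

We use [17, Theorem 1.3]. Suppose that $PF\le\varrho F+C$, and that $P$ is minorized with constant $c$ on $\{F\le A'\}$ for some $A'>2C/(1-\varrho)$. Then $P$ contracts the distance $\int(1+\beta F)\,d|\pi-\pi'|$ between probabilities by a factor $\bar\alpha<1$. The numbers $\beta>0$ and $\bar\alpha$ depend only on $(\varrho,C,c,A')$.

All our late blocks therefore contract the same distance by the same factor. Apply this successively to the Dirac masses at $\phi$ and $0$. The early steps and an incomplete block are bounded operators, so (8) follows. ∎

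## APPENDIX C: PROOF OF PROPOSITION 1, LEMMA 3 AND THEOREM 2

*Proposition 1.* Let $a_j^x=Q_j^x\langle\cdot\rangle$. Summing the increments of the average turns (10) into
$$v_n^x(q)=\langle q\rangle+\sum_{j>n}\frac{\gamma_j}{\gamma_n}\Big(P^x_{n,j-1}a_j^x(q^\perp)-P^x_{n,j-1}a_j^x(0)\Big).\tag{16}$$
The ratios $\gamma_j/\gamma_n$ are bounded for $j>n$. By (8), the $j$-th term has norm at most $C\varrho^{j-n}$. This proves existence and the first bound in (11).

Now replace $x$ by $x'$ in the $j-n$ factors of that term, one at a time. Use (9) for the factor being changed, and (8) on both sides of it. The term changes by at most $C(j-n)\varrho^{j-n}|x-x'|^\lambda$. Summing proves the second bound.

Applying $Q_n^x$ to (16) and subtracting the value at $0$ gives (12).

In the smooth case, $x\mapsto Q_j^x$ is $C^2$ in operator norm on $\mathcal B_1$, with bounds uniform in $j$. Its derivatives annihilate constants. By the Leibniz rule and (8), the derivatives of order at most two of the $j$-th term are bounded by $C(j-n)^2\varrho^{j-n}$. The series can therefore be differentiated twice, uniformly in $n$. ∎

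*Lemma 3.* The bound on $Z_n$ follows from Lemma 1 and Assumption 5-1. Write $x=x_{n-1}$. Since $\hat x_n=x+\gamma_nv_n^{x_n}(q_n)$, identity (12) gives (13) with
$$r_n=(v_n^{x_n}-v_n^x)(q_n)+(Q_n^{\theta_{n-1}}-Q_n^x)v_n^x(\phi_{n-1}).$$
Both $|x_n-x|$ and $|\theta_{n-1}-x|$ are at most $C\gamma_nZ_n$. By (7), (9) and (11),
$$|M_n|\le CZ_n,\qquad|r_n|\le C\gamma_n^\lambda Z_n^{1+\lambda}.$$
Since $1+\lambda<p$, the lemma follows. ∎

*Theorem 2.* Every bounded path stays in one of countably many cubes, so it suffices to treat the localized algorithm. The hypothesis gives $\sum\gamma_n^{1+\lambda}<\infty$ and $\sum\gamma_n^2<\infty$.

By Lemma 1, $\sum\mathbb ED(\theta_n)^2<\infty$. Thus $D(\theta_n)\to0$ and $\hat x_n-x_n\to0$ almost surely. The martingale $\sum\gamma_nM_n$ is bounded in $L^2$, and $\sum\gamma_n\mathbb E|r_n|<\infty$. Summing (13) completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 3

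Paths in $E$ are bounded. It therefore suffices to localize to an arbitrary cube containing the $\delta_0$-neighborhood of $(c_n)$, and to prove that, for every event $A\subset E$,
$$\mathbb E\big[e^{\mathrm i\gamma_n^{-1/2}u^T(\theta_{n,i}-c_n)}\mathbf 1_A\big]-e^{-u^TV_nu/2}\,\mathbb P(A)\longrightarrow0 .$$
Put $e_n=\hat x_n-c_n$. On $E$ we have $e_n\to0$. By Lemma 1, $\mathbb E|\theta_{n,i}-c_n-e_n|=O(\gamma_n)$, so we may replace $\theta_{n,i}-c_n$ by $e_n$.

### A. Deterministic Weights

Choose $\zeta'\in(\zeta,2L)$. Assumption 6 implies $\gamma_k/\gamma_n\le Ce^{\zeta'(\Gamma_n-\Gamma_k)}$ for $k\le n$. With $L'=L-\zeta'/2>0$, the matrices $A_{n,k}=\gamma_n^{-1/2}\gamma_k\Psi_{n,k}$ satisfy
$$\|A_{n,k}\|\le C\sqrt{\gamma_k}\,e^{-L'(\Gamma_n-\Gamma_k)}.$$
Consequently
$$\sum_{k\le n}\|A_{n,k}\|\sqrt{\gamma_k}\le C,\qquad\sum_{k\le n}\|A_{n,k}\|^2\le C,\qquad\max_{k\le n}\|A_{n,k}\|\to0.\tag{17}$$
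Both sums tend to zero if their terms are multiplied by a null sequence in $k$. The matrices $U_k(c_{k-1})$ are bounded, so $V_n=\sum_kA_{n,k}U_k(c_{k-1})A_{n,k}^T$ is bounded.

### B. Linearization

The localized fields $h_n$ are uniformly bounded. Hence $c_n-c_{n-1}=O(\gamma_n)$, and Assumption 7-1 extends to all $x$ with $C\min(|x|,|x|^2)$ in place of $C|x|^2$. Also $|x_{n-1}-c_{n-1}-e_{n-1}|\le C\gamma_nZ_n$. Equation (13) becomes
$$e_n=(I+\gamma_nH_n)e_{n-1}+\gamma_n(M_n+r'_n),\qquad|r_n'|\le C|e_{n-1}|^2+r_n'',$$
where $r_n''=|r_n|+C\gamma_nZ_n+\varepsilon_n\sqrt{\gamma_n}$. Since $\lambda>1/2$, we have $\mathbb Er_n''=o(\sqrt{\gamma_n})$.

Fix $m$ and $\delta>0$, and let $\tau=\inf\{n\ge m:|e_n|>\delta\}$. As $m$ grows, the events $\{\tau=\infty\}$ increase and cover $E$. We may therefore assume $A\subset E\cap\{\tau=\infty\}$. For $n>m$,
$$\gamma_n^{-1/2}e_n=\gamma_m^{-1}A_{n,m}e_m+\sum_{k=m+1}^nA_{n,k}M_k+\sum_{k=m+1}^nA_{n,k}r_k' .$$
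Let $\alpha_n=\gamma_n^{-1/2}\mathbb E[|e_n|\mathbf 1_{\tau>n}]$. By (17), the martingale sum is bounded in $L^2$, and
$$\alpha_n\le C_m+C_1\delta\max_{m\le k<n}\alpha_k,$$
where $C_1$ depends on neither $m$ nor $\delta$. Fix $\delta\le1/(2C_1)$. Then $\sup_n\alpha_n<\infty$.

The initial term tends to zero, and $\sum_k\|A_{n,k}\|r_k''\to0$ in $L^1$. For $m'\ge m$, on $A$,
$$\sum_{k=m+1}^n\|A_{n,k}\||e_{k-1}|^2\le\sum_{k=m+1}^{m'}\|A_{n,k}\||e_{k-1}|^2+\sup_{k\ge m'}|e_k|\sum_{k=m+1}^n\|A_{n,k}\||e_{k-1}|\mathbf 1_{\tau\ge k}.$$
The first sum on the right tends to zero as $n\to\infty$. The last sum is bounded in $L^1$. The supremum tends to zero on $A$ as $m'\to\infty$. We conclude that $(\gamma_n^{-1/2}e_n-\ell_n)\mathbf 1_A\to0$ in probability, where
$$\ell_n=\sum_{k=m+1}^nA_{n,k}M_k\mathbf 1_{\tau\ge k}.$$

### C. Conditional Covariances

Let
$$\Lambda_k=\big(\mathbb E[M_kM_k^T\mid\mathcal F_{k-1}]-U_k(c_{k-1})\big)\mathbf 1_{\tau\ge k}.$$
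These variables are bounded in $L^{p/2}$. We claim that, for each fixed $l\ge1$,
$$\limsup_k\mathbb E\big|\mathbb E[\Lambda_k\mid\mathcal F_{k-l}]\big|\le C\varrho^l .$$

Since $\mathbb P(k-l<\tau<k)\to0$, uniform integrability lets us replace the indicator by that of $B_k=\{\tau>k-l\}\in\mathcal F_{k-l}$. Write $c=c_{k-1}$. For $k-l\le j<k$, we have $(\theta_j-c)\mathbf 1_{B_k}\to0$ in probability. Indeed, $\alpha_{k-l}$ is bounded, and $l$ steps move the estimates and the center by $O(\gamma_k)$ in $L^1$.

By (9), (11) and uniform integrability of $|\phi_j|^2$,
$$\big(\mathbb E[M_kM_k^T\mid\mathcal F_{k-1}]-\Xi_k^c(\phi_{k-1})\big)\mathbf 1_{B_k}\to0\quad\text{in }L^1 .$$
Next, telescoping gives
$$\mathbb E[\Xi_k^c(\phi_{k-1})\mid\mathcal F_{k-l}]-P^c_{k-l,k-1}\Xi_k^c(\phi_{k-l})=\sum_{j=k-l+1}^{k-1}\mathbb E\big[(P_j^{\theta_{j-1}}-P_j^c)P^c_{j,k-1}\Xi_k^c(\phi_{j-1})\mid\mathcal F_{k-l}\big].$$
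By (9) and uniform integrability again, the right side tends to zero in $L^1$ on $B_k$.

Finally, $U_k(c)=P^c_{0,k-l}P^c_{k-l,k-1}\Xi_k^c(0)$. By (8) and Lemma 1,
$$\big|P^c_{k-l,k-1}\Xi_k^c(\phi)-U_k(c)\big|\le C\varrho^l(1+|\phi|)^2 .$$
This proves the claim.

The sequence $\Lambda_k-\mathbb E[\Lambda_k\mid\mathcal F_{k-l}]$ is a sum of at most $l$ martingale difference sequences. Each is bounded in $L^{p'}$, where $p'=\min(2,p/2)>1$. By Burkholder's inequality, its contribution to $\sum_kA_{n,k}\Lambda_kA_{n,k}^T$ has $p'$-th moment at most $C\sum_k\|A_{n,k}\|^{2p'}$, which tends to zero.

Letting $n\to\infty$ and then $l\to\infty$ shows that $\sum_kA_{n,k}\Lambda_kA_{n,k}^T\to0$ in $L^1$. Any finite set of indices $k$ is negligible by (17). Therefore
$$\sum_{k=m+1}^nA_{n,k}\,\mathbb E[M_kM_k^T\mid\mathcal F_{k-1}]\,A_{n,k}^T\mathbf 1_{\tau\ge k}-V_n\mathbf 1_{\tau=\infty}\longrightarrow0$$
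in probability.

### D. Conclusion

We use the martingale central limit theorem [18, Theorem 3.2 and Corollary 3.1]. Consider a square-integrable martingale array with nested filtrations that satisfies the conditional Lindeberg condition. If its summed conditional variances converge in probability to a finite variable $s^2$, then it converges stably to $sZ$, with $Z$ an independent standard normal.

The Lindeberg condition holds for $u^T\ell_n$ because $\sum_k\|A_{n,k}\|^p\,\mathbb E|M_k|^p\to0$. Along any subsequence on which $V_n\to V$, the theorem applies with $s^2=u^TVu\,\mathbf 1_{\tau=\infty}$. It gives
$$\mathbb E[e^{\mathrm iu^T\ell_n}\mathbf 1_A]\to e^{-u^TVu/2}\,\mathbb P(A).$$
Since $(V_n)$ is bounded, the first assertion follows.

For types (M) and (E), let $|u|=1$. By (5), $u^T\Xi_n^x(\phi)u$ is the variance under $\mu_x$ of $u^T\langle y\rangle+g(y^\perp,\omega)$, for some function $g$. By (6), this variance is at least
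$$c\,\inf_{t\in\mathbb R}\int_{|\langle y\rangle|\le1,\ |y^\perp|\le1}\big(u^T\langle y\rangle+g(y^\perp,\omega)-t\big)^2\,dy\,\nu(d\omega).$$
Integrating first over $\langle y\rangle$ bounds this below by a constant $c'>0$ independent of $g$. Thus $U_k(c_{k-1})\succeq c'I$.

For large $n$, retain in $V_n$ the indices with $\Gamma_n-\Gamma_k\le1$. For these, $\Psi_{n,k}^{-1}$ and $\gamma_n/\gamma_k$ are bounded, and the $\gamma_k$ sum to at least one. Hence $V_n\succeq c''I$ for some $c''>0$. ∎

## APPENDIX E: PROOF OF COROLLARY 1

Let $Q^{x,t}$ and $P^{x,t}$ be the one-step operators of the rule with unit step size and observation $tY$. Omit $t$ when $t=1$. As $t\to1$, the difference $Q^{x,t}-Q^x$ has norm $O(|t-1|^\lambda)$ on $\mathcal B_1$ and $o(1)$ on $\mathcal B_2$. This is automatic for polynomials in type (L), and follows from the condition on $\mu_x^t$ in the other types.

By scale invariance, step $j$ of a frozen run, measured in units of $\gamma_n$, is a unit step with $t=\gamma_j/\gamma_n$. Letting $n\to\infty$ over a fixed number $l$ of steps, we deduce from (8) and Lemma 1 that
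$$[(P^x)^lf]_j\le C\varrho^l[f]_j,\qquad\|(P^x)^lf\|_j\le C\|f\|_j .$$
In particular, $\pi^xf=\lim_l(P^x)^lf(0)$ exists for $f\in\mathcal B_2$.

The proof of Proposition 1, including its smoothness statement, now applies to unit steps. It gives a function $v^x$ and a continuous field $h$ such that $Q^xv^x=h(x)+v^x$ on $\mathcal S$. Let $\Xi^x$ be the corresponding covariance function. Then $v^x(z_n)-nh(x)$ is a martingale whose increments have conditional covariance $\Xi^x(z_{n-1}^\perp)$. It differs from $\langle z_n\rangle-nh(x)$ by a term bounded in $L^2$. This proves (3), with $U(x)=\pi^x\Xi^x$.

We next show that, locally uniformly in $x$,
$$\|v_n^x-v^x\|_1+|h_n(x)-h(x)|=O(n^{-\lambda}).\tag{18}$$
In type (L), $v_n^x(q)=\lim_l\langle\overline W_x^{\,l}q\rangle$, where $\overline W_x$ is the mean matrix. This does not involve the step sizes, so both differences vanish.

In the other types, the $j$-th term of (16) is
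$$P^{x,\gamma_{n+1}/\gamma_n}\cdots P^{x,\gamma_{j-1}/\gamma_n}Q^{x,\gamma_j/\gamma_n}\langle\cdot\rangle,$$
evaluated at $q^\perp$, minus its value at $0$. For $j\le n+\sqrt n$, all these ratios are $1+O((j-n)/n)$. Replace them by 1, one at a time. As in Appendix C, the term changes by at most $C(j-n)^{1+\lambda}\varrho^{j-n}n^{-\lambda}$. The terms with $j>n+\sqrt n$ contribute $O(\varrho^{\sqrt n})$. Since $h_n(x)=Q^xv_n^x(0)$, (18) follows.

By (18), $U_n(x)=\mathbb E^x_{0,0}\,\Xi^x(\theta_{n-1}^\perp/\gamma_n)+o(1)$. Replace the last $l$ steps of this run by undilated unit steps. This gives $\limsup_n|U_n(x)-\pi^x\Xi^x|\le C\varrho^l$. Hence $U_n(x)\to U(x)$.

*Item 1.* Since $n^{-\lambda}=o(\sqrt{\gamma_n})$, Assumption 7 holds with $c_n=\theta_\star$ and $H_n=H$. The matrices $V_n$ are Riemann sums, dominated as in Appendix D-A. They converge to
$$V=\int_0^\infty e^{\zeta t}e^{tH}U(\theta_\star)e^{tH^T}dt,$$
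which is the unique solution of (4). Apply Theorem 3.

*Item 2.* By (18), $\sum_n\gamma_n|h_n(x_{n-1})-h(x_{n-1})|$ is finite on bounded paths. Theorem 2 therefore gives $x_n=x_{n-1}+\gamma_nh(x_{n-1})+d_n$, with $\sum d_n$ convergent. By [19, Proposition 4.6], a bounded sequence of this form converges to a connected component of $\mathcal L$, provided that $h$ is continuous, $F$ is as stated, and the steps decrease to zero with infinite sum. Since $D(\theta_n)\to0$, the same holds for every agent. ∎
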